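# Projecting onto Calibration: No FPTAS and a Near-Optimal Scheme for the Calibration Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration distance of a probabilistic classifier is its $\ell_1$ distance to the nearest perfectly calibrated predictor. Qiao (2026) showed that it is NP-hard to compute exactly and that it admits a polynomial-time approximation scheme, and asked whether it admits a fully polynomial one (FPTAS). We prove that it does not unless P = NP, even with noiseless labels, and also with a uniform marginal. We then determine the time needed for additive error $\varepsilon$ up to a logarithmic factor in the exponent. Time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ plus a fixed polynomial suffices, while time $2^{\Omega(1/\varepsilon)}$ is necessary under Gap-ETH. The plain Exponential Time Hypothesis gives the same lower bound up to polylogarithmic factors in the exponent. We also rule out relative-error approximation, and we show that no approximation scheme exists once calibration is required on two overlapping groups.

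## 1 Introduction

Probabilistic classifiers inform decisions in medicine, lending and criminal justice, where their scores are read as probabilities. This reading is justified when the classifier is *calibrated*: among the individuals who receive score $v$, a $v$ fraction have a positive label. Since trained models are rarely exactly calibrated, one needs to measure how far from calibration they are. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] proposed the *calibration distance* as the ground truth for such measurements. It is the $\ell_1$ distance between the classifier and its projection onto the set of calibrated predictors.

This set is not convex, and the projection is difficult even when the data distribution is given explicitly. Qiao [Qia26] proved that exact computation is NP-hard and gave an approximation scheme that is polynomial for each fixed accuracy. These results leave room for an algorithm whose running time is polynomial in both the input size and $1/\varepsilon$. The existence of such an FPTAS is posed as an open problem in [Qia26, Section 4].

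There are reasons to expect one. Scores lie on a line, which suggests dynamic programming. Merging two level sets with nearby scores costs little, so exact numerical coincidences can be avoided cheaply. Moreover, if the projection may be randomized, linear programming approximates it efficiently [BGHN23].

We show that exponential time in $1/\varepsilon$ is nevertheless required. Our approach rests on an explicit Lagrange multiplier for the calibration constraints. Under this multiplier, some points can be moved anywhere on the score line at no cost, while all other points pay in proportion to their displacement. Points of the first kind act as the edges of an arbitrary graph, and points of the second kind implement its vertices.

Our contributions are the following: (i) we rule out an FPTAS, both for noiseless labels and for uniform marginals; (ii) we prove a $2^{\Omega(1/\varepsilon)}$ lower bound under Gap-ETH; (iii) we give a scheme that matches this bound up to a factor $\log(1/\varepsilon)$ in the exponent; and (iv) we show that such a scheme cannot be extended to relative error or to two overlapping groups.

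| Instances | Known [Qia26] | Lower bound here | Upper bound here |
|---|---|---|---|
| General | NP-hard; PTAS | no FPTAS; $2^{\Omega(1/\varepsilon)}$ | $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ |
| Noiseless labels | NP-hard; PTAS | no FPTAS; $2^{\Omega(1/\varepsilon)}$ | $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ |
| Uniform marginal | NP-hard; PTAS | no FPTAS | $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ |
| Uniform and noiseless | exact, polynomial time | – | – |

**Table 1.** Time for additive error $\varepsilon$, omitting polynomial terms. "No FPTAS" assumes P ≠ NP. The exponential lower bounds assume Gap-ETH.

**Related work.** The closest work is [Qia26], summarized in Table 1. The paper [BGHN23] also defines the lower and upper distances from calibration, and shows that all three distances are within a quadratic factor of each other. The lower distance can be tested in nearly linear time [HJTY24], and its gap to the calibration distance is studied in [QZ24, WY26]. Statistical obstacles to estimating the calibration distance, the upper distance and the distance to multicalibration appear in [Qia26], [GSTT26] and [DDH+25], respectively. Our obstacles are computational and hold when the distribution is known.

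Nearly optimal approximation schemes under the Exponential Time Hypothesis are known for several scheduling problems [CJZ14, CTV22]. We do not use those reductions. Our algorithm does use two standard scheduling techniques: dynamic programming over rounded load vectors [HS76] and merging small jobs of the same profile [FJM08].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $w(S)=\sum_{x\in S}w_x$. The size of a minimum vertex cover of a graph $G$ is $\mathrm{vc}(G)$. Throughout, $\varepsilon\in(0,1/2]$ is rational.

## 2 Problem formulation and preliminaries

**Instances.** An instance is a set $\mathcal X$ of $N$ points. Each point $x$ has a weight $w_x>0$, a label probability $p_x=\Pr(Y=1\mid X=x)$, and a score $f_x\in[0,1]$. The marginal of $X$ is $w/W$, where $W=w(\mathcal X)$. All numbers are rational, and $L$ denotes the bit length of the instance. The instance is *noiseless* if every $p_x\in\{0,1\}$, and *uniform* if all weights are equal.

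**Calibration distance.** A predictor $g:\mathcal X\to[0,1]$ is calibrated if

$$\sum_{x:\,g_x=v}w_x(p_x-v)=0\qquad\text{for every }v\in[0,1].\tag{1}$$

Define

$$\mathrm{cost}(g)=\sum_x w_x|f_x-g_x|,\qquad \mathrm{CalDist}=\frac1W\min_{g\text{ calibrated}}\mathrm{cost}(g).$$

A partition of $\mathcal X$ induces a calibrated predictor, which gives each part $S$ the value $\sum_{x\in S}w_xp_x/w(S)$. Every calibrated predictor is induced by its own level sets. We may therefore speak of the cost of a partition.

**Goal.** An algorithm has *error $\varepsilon$* if it returns a number within $\varepsilon$ of $\mathrm{CalDist}$. We seek the least running time of such an algorithm in terms of $L$ and $\varepsilon$. Since $\mathrm{CalDist}\le1$, lower bounds for additive error also hold for relative error.

**Complexity hypotheses.** Call a 3-CNF formula *$\beta$-far* if every assignment violates at least a $\beta$ fraction of its clauses. We use two standard hypotheses, stated in terms of the number $M$ of clauses.

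- **ETH** [IPZ01]: for some $c>0$, satisfiability of 3-CNF formulas cannot be decided in time $O(2^{cM})$.
- **Gap-ETH** [Din16, MR17]: for some $c,\beta>0$, satisfiable formulas cannot be distinguished from $\beta$-far ones in time $O(2^{cM})$.

Our reductions are deterministic. They apply to randomized algorithms under the randomized versions of the hypotheses.

## 3 Hardness of approximating the calibration distance

The following theorem is our main result. Part (a) answers the question of [Qia26].

**Theorem 1.** *Consider algorithms with error $\varepsilon$ on noiseless instances with at most $1/\varepsilon$ points.*

*(a) Unless P = NP, none runs in time $\mathrm{poly}(L,1/\varepsilon)$.*

*(b) Under Gap-ETH, there is $c>0$ such that none runs in time $2^{c/\varepsilon}\,\mathrm{poly}(L)$.*

*(c) Under ETH, there is $C>0$ such that none runs in time $2^{1/(\varepsilon\log^C(1/\varepsilon))}\,\mathrm{poly}(L)$.*

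*Proof.* See Appendix A.3. ∎

**A multiplier that decouples the points.** Call a point *free* if $f_x=0$ and $p_x=1$. The next lemma shows that free points enter the cost only through their effect on the other points, provided they are not left at the value $1$.

**Lemma 1.** *Let $F$ be the set of free points, and suppose that $p_x<1$ and $f_x<1$ for all $x\notin F$. Fix $\lambda>0$ and $\theta\in[0,1]$. For $x\notin F$ and $v\in[0,1)$, set*

$$\Psi_x(v)=(p_x-v)\Big(1-\frac{\lambda}{1-v}\Big),\qquad\text{so that}\qquad \Psi_x'(v)=\frac{\lambda(1-p_x)}{(1-v)^2}-1 .$$

*Let*

$$B=(1-\lambda)w(F)+\sum_{x\notin F}w_x\Psi_x(f_x),\qquad \mathrm{move}(g)=\sum_{x\notin F}w_x|f_x-g_x|.$$

*Then every calibrated $g$ satisfies the following.*

*(a) If $|\Psi_x'(f_x)|\le\theta$ for all $x\notin F$, then*

$$\mathrm{cost}(g)\ge B+(1-\theta)\,\mathrm{move}(g)+\lambda\, w(g^{-1}(1)).$$

*(b) If $g<1$ everywhere, and $|\Psi_x'|\le\theta$ between $f_x$ and $g_x$ for all $x\notin F$, then*

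$$\mathrm{cost}(g)\le B+(1+\theta)\,\mathrm{move}(g).$$

*Proof.* See Appendix A.1. ∎

**Encoding a graph.** To obtain the exponent $1/\varepsilon$, we must encode an $n$-vertex graph at accuracy $\varepsilon=\Theta(1/n)$. At this accuracy only $O(n)$ weights of comparable size can be told apart. A single weight can thus identify an edge, but a sum of several weights need not identify its summands. We arrange that each level set of a vertex tests just one weight.

Each edge becomes a free point. Each vertex becomes three heavy negative points with neighboring scores, together with two light negative points. If the light points stay in place, the three heavy points are balanced exactly by the three incident edges. Otherwise both light points must move, and the heavy points are balanced by spare free points. The vertices that pay for this move form a vertex cover.

**Theorem 2.** *Let $G$ be a graph with $n$ vertices and maximum degree at most $3$, and let $\gamma\in(0,1]$ be rational. In polynomial time one can construct a noiseless instance with at most $12n$ points, and rationals $A,A'$ with $0<A\le 6.5\cdot10^5\,n^2/\gamma$, such that*

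$$\big|A\cdot\mathrm{CalDist}-A'-\mathrm{vc}(G)\big|\le\gamma n/50 .$$

*In particular, error $\varepsilon=\gamma^2/(10^6n)$ yields an estimate of $\mathrm{vc}(G)$ with error less than $\gamma n$.*

*Proof.* See Appendix A.2. ∎

This reduction stores information in the weights. When the weights are equal, it can be stored in the label probabilities.

**Theorem 3.** *Unless P = NP, no algorithm has error $\varepsilon$ on uniform instances and runs in time $\mathrm{poly}(L,1/\varepsilon)$.*

*Proof.* See Appendix A.4. ∎

## 4 A near-optimal scheme and its guarantees

We now show that the exponent in Theorem 1 is nearly the right one. The first step replaces the constraints (1) with penalties. For an arbitrary $a:\mathcal X\to[0,1]$, let

$$J(a)=\sum_xw_x|f_x-a_x|+\sum_v\Big|\sum_{x:\,a_x=v}w_x(p_x-v)\Big|.\tag{2}$$

The second term is the expected calibration error of $a$. The next lemma builds on the observation of [BGHN23] that this error bounds the distance from $a$ to calibration.

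**Lemma 2.** *Let $W=1$ and $V=\{0,1/m,\dots,1\}$. The partition into level sets of $a$ has cost at most $J(a)$. Moreover,*

$$\min_{a:\mathcal X\to[0,1]}J(a)=\mathrm{CalDist},\qquad \min_{a:\mathcal X\to V}J(a)\le\mathrm{CalDist}+1/m .$$

*Proof.* See Appendix A.5. ∎

Algorithm 1 shrinks the instance to $\mathrm{poly}(1/\varepsilon)$ points and then minimizes a rounded version of (2).

> **Algorithm 1: approximate projection onto calibrated predictors.**
>
> **Input:** an instance normalized to $W=1$, and $\varepsilon$. Set $m=\lceil6/\varepsilon\rceil$ and $\eta=1/(4m(m+1)^3)$.
>
> 1. Round each $f_x$ and $p_x$ to the nearest element of $V$. Call the rounded pair the *type* of $x$.
> 2. While some type contains two points of weight less than $\eta$, merge them into one. Let $N'$ be the final number of points.
> 3. For each remaining point $x$ and each $v\in V$, form a vector $z(x,v)\in\mathbb R\times\mathbb R^V$. Its first coordinate is $w_x|f_x-v|$, its coordinate $v$ is $w_x(p_x-v)$, and all others are zero. Round each coordinate toward zero to a multiple of $\rho=1/(2mN')$.
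> 4. Process the points one at a time, storing every reachable partial sum of these vectors with one witness. Select $\hat a$ minimizing $\|\sum_xz(x,\hat a_x)\|_1$.
>
> **Output:** the predictor $\hat g$ induced on the original instance by the level sets of $\hat a$.

**Theorem 4.** *Algorithm 1 runs in time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}+\mathrm{poly}(L)$. Its output is exactly calibrated and satisfies $\mathrm{cost}(\hat g)\le\mathrm{CalDist}+\varepsilon$.*

*Proof.* See Appendix A.5. ∎

Together, the two bounds locate the best accuracy that polynomial time allows.

**Corollary 1.** *On instances with $N$ points, error $O(\log\log N/\log N)$ is achievable in polynomial time. Under Gap-ETH, error $o(1/\log N)$ is not, even for noiseless instances.*

*Proof.* See Appendix A.6. ∎

**Remark 1.** The *upper distance* of [BGHN23] restricts $g$ to be a function of $f$. It equals $\mathrm{CalDist}$ when $f$ is injective, and a perturbation of $f$ by at most $\varepsilon/2$ makes it injective while changing $\mathrm{CalDist}$ by at most $\varepsilon/2$. Conversely, the upper distance is the calibration distance of the instance in which each level set of $f$ is merged into a point. Hence Theorems 1, 3 and 4 also hold for the upper distance.

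## 5 Relative error and multiple groups

We consider two possible strengthenings of Theorem 4.

The first is relative error. By [BGHN23], a constant multiple $Z$ of the smooth calibration error, which is the value of a linear program, satisfies $Z\le\mathrm{CalDist}\le O(\sqrt Z)$. They show that the square root is unavoidable when only scores and labels are observed. We show that, for efficient algorithms, it remains unavoidable when the whole instance is visible.

The second is calibration within groups. Given subsets $G_1,G_2\subseteq\mathcal X$, the *distance to multicalibration* [DDH+25] is the minimum of $\mathrm{cost}(g)/W$ over predictors whose restrictions to $G_1$ and $G_2$ are both calibrated.

**Theorem 5.** *Fix $C\ge1$ and $\beta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm does any of the following.*

*(a) Return $Z$ with $Z\le\mathrm{CalDist}\le2^NZ$.*

*(b) Return $Z$ with $Z\le\mathrm{CalDist}\le CZ^{1/2+\beta}$.*

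*(c) Distinguish noiseless two-group instances whose distance to multicalibration is at most $\beta$ from those where it equals $1/2$.*

*Proof.* See Appendix A.7. ∎

## 6 Final remarks and limitations

The calibration distance has no FPTAS unless P = NP, and under ETH the optimal dependence of the running time on the error is $2^{\widetilde\Theta(1/\varepsilon)}$. Efficient surrogates such as the smooth calibration error are therefore needed even when the distribution is known exactly.

Two gaps remain. First, under Gap-ETH our bounds differ by a factor $\log(1/\varepsilon)$ in the exponent. This factor disappears for instances with $O(1/\varepsilon)$ points, because dynamic programming over subsets finds the best partition in time $3^N\mathrm{poly}(L)$. We do not know whether it can be removed in general. Second, for uniform marginals we exclude an FPTAS but do not determine the optimal exponent. All our lower bounds concern the worst case.

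## Appendix A: Proofs of theoretical results

Appendices A.1–A.4 contain the lower bounds of Section 3. Appendices A.5–A.6 prove the results of Section 4, and Appendix A.7 proves Theorem 5.

### A.1 Proof of Lemma 1: the multiplier identity

For each value $v<1$ of $g$, multiply (1) by $1-\lambda/(1-v)$ and add the result, which is zero, to $\mathrm{cost}(g)$. We collect the terms point by point.

- A free point with value $v<1$ contributes $w_x\big(v+(1-v)-\lambda\big)=(1-\lambda)w_x$.
- By (1), the level set of $1$ contains only points with $p_x=1$, which are free. Each contributes $w_x$.
- A point $x\notin F$ contributes $w_x\big(|f_x-g_x|+\Psi_x(g_x)\big)$.

Therefore

$$\mathrm{cost}(g)=B+\mathrm{move}(g)+\lambda\,w(g^{-1}(1))+\sum_{x\notin F}w_x\big(\Psi_x(g_x)-\Psi_x(f_x)\big).$$

Each $\Psi_x$ is convex, since its derivative is increasing. Under the hypothesis of (a), this gives $\Psi_x(g_x)-\Psi_x(f_x)\ge-\theta|g_x-f_x|$, which proves (a). Part (b) follows from the mean value theorem. ∎

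### A.2 Proof of Theorem 2: reduction from vertex cover

#### A.2.1 The instance

Let the vertex set be $[n]$. Add dangling edges, each with one endpoint, so that every vertex $u$ has exactly three incident edges $e(u,-1),e(u,0),e(u,1)$. Dangling edges need not be covered. Number all edges by distinct integers $e\in[3n]$, and set

$$s_e=1+\frac{e}{300n},\qquad \tau=\frac1{20},\qquad d=\frac{\gamma}{5000n},\qquad c_{u,i}=\frac12+(7u+i)d .$$

The *zone* of $u$ is $Z_u=(c_{u,0}-2d,\;c_{u,0}+2d)$. The zones are disjoint and lie in $I=[\frac12,\frac12+\frac{\gamma}{500}]$.

Let $r(v)=v/(1-v)$ denote the odds of $v$. On $I$ we have

$$1\le r\le1.01,\qquad 4\le r'\le5,\qquad 0\le r''\le20 .\tag{3}$$

In a noiseless instance, a part with value $v<1$ and negative weight $Q$ has positive weight $Q\,r(v)$.

The negative points ($p=0$) are as follows. Put $k_0=2$ and $k_{\pm1}=0$.

- For each $u$ and $i\in\{-1,0,1\}$, an *anchor* with score $c_{u,i}$ and weight $s_{e(u,i)}/r(c_{u,i})-k_i\tau$. We call it a *middle* anchor if $i=0$ and a *side* anchor otherwise.
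- For each $u$, two *tokens* with score $c_{u,0}$ and weight $\tau$. The three anchors and two tokens form the *block* of $u$.
- One *sink* with score $1/2$ and weight $\sum_es_e$.

The positive points ($p=1$) all have score $0$, so they are free.

- For each edge $e$, an *edge point* of weight $s_e$.
- For each side anchor $(u,i)$, a *spare* of weight $s_{e(u,i)}+\tau r(c_{u,i})$.
- For each middle anchor $(u,0)$, a *spare* of weight $s_{e(u,0)}-2\tau r(c_{u,0})$.

By (3), anchor weights lie in $[0.89,1.01]$, and the weight of every positive point lies in

$$\underbrace{[0.89,\,0.91]}_{\text{middle spares}}\ \cup\ \underbrace{(1,\,1.01]}_{\text{edge points}}\ \cup\ \underbrace{[1.05,\,1.07]}_{\text{side spares}} .\tag{4}$$

There are at most $11n+1\le12n$ points, and $W\le13n$.

We apply Lemma 1 with $\lambda=1/4$. For each negative point, $\Psi_x'=r'/4-1$. Since $r'(1/2)=4$, (3) gives $0\le\Psi_x'\le\gamma/100$ on $I$. We may thus take $\theta=\gamma/100$. Let $B$ be the constant of the lemma, which is computable in polynomial time.

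#### A.2.2 From a cover to a calibrated predictor

Let $K$ be a minimum vertex cover. We build a partition.

- If $u\notin K$, put anchor $(u,i)$ with the edge point $e(u,i)$, and put both tokens with the middle anchor. No edge point is used twice, because the complement of $K$ is independent.
- If $u\in K$, put each anchor with its own spare, and put one token with each side anchor.
- Put all remaining positive points with the sink.

By the choice of weights, the part of anchor $(u,i)$ has value exactly $c_{u,i}$ in both cases. Thus a block contributes $0$ to $\mathrm{move}(g)$ if $u\notin K$, and $2\tau d=d/10$ if $u\in K$.

It remains to account for the sink. The three spares of $u$ weigh $\sum_is_{e(u,i)}+\delta_u$ in total, where

$$\delta_u=\tau\big(r(c_{u,-1})+r(c_{u,1})-2r(c_{u,0})\big)\in[0,d^2]$$

by (3). So the sink, whose weight is $Q=\sum_es_e\ge1$, receives positive weight $Q+\sum_{u\notin K}\delta_u$. Its value $v$ is at least $1/2$, and convexity gives $r(v)\ge1+4(v-\frac12)$. Hence $Q(v-\frac12)\le nd^2/4$, and in particular $v\in I$.

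Lemma 1(b) now yields

$$W\cdot\mathrm{CalDist}\le B+(1+\theta)\Big(\frac d{10}\,\mathrm{vc}(G)+\frac{nd^2}4\Big).\tag{5}$$

#### A.2.3 From a calibrated predictor to a cover

Let $g$ be any calibrated predictor. We show that $\mathrm{move}(g)\ge\frac d{10}\mathrm{vc}(G)$.

Call a negative point an *intruder* if its value lies in some zone $Z_u$ and it does not belong to the block of $u$. An intruder is displaced by at least $7d-d-2d=4d$ and has weight at least $\tau$. It therefore contributes at least $2\cdot\frac d{10}$ to $\mathrm{move}(g)$.

Call $u$ *spoiled* if its block contains an intruder or its zone contains the value of one. Each intruder spoils at most two vertices. Call $u$ *clean* if it is not spoiled and its block contributes less than $d/10$ to $\mathrm{move}(g)$. Since unspoiled blocks contain no intruders, no contribution is counted twice, and

$$\#\{u:\ u\text{ is not clean}\}\le\frac{10}{d}\,\mathrm{move}(g).\tag{6}$$

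**Claim.** *If $u$ is clean, then the three edge points $e(u,i)$ have values in $Z_u$.*

*Proof.* Each anchor of $u$ is displaced by less than $(d/10)/0.89<d/8$, and each token by less than $2d$. So all five points have values in $Z_u$, and the three anchors lie in different level sets. Since $u$ is not spoiled, no other negative point has a value in $Z_u$.

A nonempty level set with value in $Z_u$ contains a positive point. Its negative weight is therefore at least $0.89/1.01>2\tau$, so it contains an anchor. Thus each token shares a level set with an anchor of $u$.

Suppose the level set of anchor $(u,i)$ contains $k$ tokens and has value $v$. Its negative weight is at most $1.11$, and $|r(v)-r(c_{u,i})|\le5d/8$ by (3). Its positive weight $P$ therefore satisfies

$$\big|P-s_{e(u,i)}-(k-k_i)\,\tau\,r(c_{u,i})\big|<d .\tag{7}$$

In particular $0<P<1.12$. By (4), this level set contains exactly one positive point, whose weight is $P$.

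We now determine how many tokens are with the middle anchor.

- *None.* Then both tokens are with side anchors. A side anchor has weight at least $2\tau$ and its score is at distance $d$ from that of the tokens. By the triangle inequality, a side anchor and $k$ tokens in one level set contribute at least $k\tau d$. The block then contributes at least $2\tau d=d/10$, which contradicts cleanness.
- *One.* Then (7) with $i=0$ gives $P\in(0.94,0.97)$, which contradicts (4).

So both tokens are with the middle anchor, and $k=k_i$ for all three anchors. Now (7) reads $|P-s_{e(u,i)}|<d$. Distinct edge weights differ by at least $1/(300n)>d$, and spares differ from edge weights by at least $0.04$. The positive point in the level set of anchor $(u,i)$ is therefore the edge point $e(u,i)$. ∎

The zones are disjoint, so the claim implies that no edge joins two clean vertices. The vertices that are not clean thus form a vertex cover. By (6) and Lemma 1(a),

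$$W\cdot\mathrm{CalDist}\ge B+(1-\theta)\frac d{10}\,\mathrm{vc}(G).\tag{8}$$

#### A.2.4 Combining the bounds

Set $A=10W/d$ and $A'=10B/d$. Then $A\le6.5\cdot10^5n^2/\gamma$. By (5) and (8),

$$\big|A\cdot\mathrm{CalDist}-A'-\mathrm{vc}(G)\big|\le\theta n+(1+\theta)\frac{5nd}2\le\frac{\gamma n}{100}+\frac{\gamma}{1000}\le\frac{\gamma n}{50}.$$

For $\varepsilon=\gamma^2/(10^6n)$ we have $A\varepsilon\le0.65\gamma n$, which gives the last assertion. ∎

### A.3 Proof of Theorem 1: running-time lower bounds

**Part (a).** Computing $\mathrm{vc}(G)$ is NP-hard for graphs of maximum degree $3$ [GJS76]. Apply Theorem 2 with $\gamma=1/(2n)$. Then $1/\varepsilon=4\cdot10^6n^3$, and the estimate is within less than $1/2$ of $\mathrm{vc}(G)$. Rounding it recovers $\mathrm{vc}(G)$.

**From formulas to graphs.** For (b) and (c) we use the following standard reduction. By [PY91], a 3-CNF formula with $M$ clauses can be transformed in polynomial time into one with $\Theta(M)$ clauses in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable, and $\beta$-far formulas become $\Omega(\beta)$-far.

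Create a vertex for each occurrence of a literal. Join two occurrences if they share a clause or are complementary. This graph has bounded degree, and its independence number is the largest number of simultaneously satisfiable clauses.

While some vertex has degree above $3$, replace it by a path on three vertices, attaching two of its neighbors to one end and the rest to the other. This raises the independence number by exactly one, because a maximum independent set can be chosen to contain either both ends of the path or only its middle vertex. After $O(M)$ replacements the maximum degree is at most $3$.

The final graph has $n=\Theta(M)$ vertices. Its vertex cover number equals a known value if the formula is satisfiable, and exceeds that value by $\Omega(\beta M)$ if the formula is $\beta$-far. For a small enough constant $\gamma=\gamma(\beta)$, an estimate within $\gamma n$ distinguishes the two cases. By Theorem 2, error $\varepsilon=\Theta(1/M)$ on an instance of length $\mathrm{poly}(M)$ provides such an estimate.

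**Part (b).** An algorithm with running time $2^{c/\varepsilon}\mathrm{poly}(L)$ would distinguish the two cases in time $2^{O(cM)}\mathrm{poly}(M)$. For small enough $c$, this contradicts Gap-ETH.

**Part (c).** We use the near-linear PCP theorem [Din07, BS08]. It provides constants $\beta,C_0>0$ and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to formulas with $M=O(M_0\log^{C_0}M_0)$ clauses. The map preserves satisfiability and sends unsatisfiable formulas to $\beta$-far ones. With $C=C_0+1$, the algorithm in (c) would decide satisfiability in time $2^{O(M/\log^CM)}\mathrm{poly}(M_0)=2^{o(M_0)}$, contradicting ETH.

In all three parts the instance is noiseless and has at most $12n\le1/\varepsilon$ points. ∎

### A.4 Proof of Theorem 3: uniform marginals

We reduce from 3-Partition. The input consists of positive integers $s_1,\dots,s_{3n}$ with sum $nT$, and the question is whether they can be split into $n$ triples of sum $T$. This is NP-hard even when the integers are written in unary [GJ79].

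For a small $\eta\ge0$, define an instance with $4n$ points of weight $1$.

- *Item* $i\in[3n]$ has score $0$ and label probability $1-\eta s_i$.
- *Anchor* $j\in[n]$ has score $f_j=1-u_j$ and label probability $1-4u_j+\eta T$, where $u_j=(1+j/n)/8$.

Call a partition *regular* if each part consists of one anchor and three items.

**The case $\eta=0$.** The items are free. With $\lambda=1/32$ we have $\Psi_j'(f_j)=1/(8u_j)-1\in[-\frac12,0]$, so Lemma 1 applies with $\theta=1/2$. In a regular partition, anchor $j$ has value $f_j$. Its cost is therefore $B$, and direct evaluation shows that $B=3\sum_jf_j$.

An irregular partition has a part of one of three kinds. In each case Lemma 1(a) bounds its excess cost over $B$ from below.

- A part with no anchor has value $1$, which gives excess at least $1/32$.
- A part with two or more anchors forces $\mathrm{move}\ge1/(8n)$, which gives excess at least $1/(16n)$.
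- A part with a single anchor $j$ and $k\ne3$ items displaces that anchor by $u_j\,|4/(k+1)-1|\ge1/40$, which gives excess at least $1/80$.

Hence every irregular partition costs at least $B+1/(80n)$.

**The case $\eta=1/(320n^2T)$.** We keep $B=3\sum_jf_j$. Compared with $\eta=0$, the label probabilities change by $2nT\eta=1/(160n)$ in $\ell_1$ norm. The cost of any fixed partition changes by at most this amount. Irregular partitions therefore cost at least $B+1/(160n)\ge B+\eta$.

In a regular partition, let $T_j$ be the sum of the integers placed with anchor $j$. That part has value $g_j=f_j+\eta(T-T_j)/4$. Since $\sum_j(T-T_j)=0$, the cost is

$$\sum_j\big(3g_j+|g_j-f_j|\big)=B+\frac\eta4\sum_j|T-T_j| .$$

So $\mathrm{CalDist}=B/(4n)$ on yes-instances and $\mathrm{CalDist}\ge B/(4n)+\eta/(16n)$ on no-instances. This gap is inverse polynomial in the length of the unary input. ∎

### A.5 Proofs of Lemma 2 and Theorem 4: the approximation scheme

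**Proof of Lemma 2.** Let $g$ be induced by the level sets of $a$. The second term of (2) equals $\sum_xw_x|a_x-g_x|$, so $\mathrm{cost}(g)\le J(a)$ by the triangle inequality. Since $J=\mathrm{cost}$ on calibrated predictors, we get $\min J=\mathrm{CalDist}$.

Now let $g$ be an optimal calibrated predictor, and let $a$ round its values to the nearest elements of $V$. The first term of $J(a)$ is at most $\mathrm{CalDist}+1/(2m)$. Each level set of $a$ is a union of level sets of $g$, so (1) gives

$$\sum_{x:\,a_x=v}w_x(p_x-v)=\sum_{x:\,a_x=v}w_x(g_x-v).$$

The second term of $J(a)$ is therefore at most $1/(2m)$. ∎

**Proof of Theorem 4.** Let $J_1$ be the objective (2) after Step 1. Then $|J_1-J|\le1/m$ on every assignment.

*Merging.* For $a:\mathcal X\to V$, the value $J_1(a)$ depends only on the table that records how much weight of each type is sent to each $v\in V$. This table has $(m+1)^3$ entries, and $J_1$ is $2$-Lipschitz in its $\ell_1$ norm.

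Let $a^*$ minimize $J$ over maps into $V$. We construct an assignment $a'$ of the merged instance with nearly the same table. Original points of weight at least $\eta$ are never merged, and they keep their values.

Within each type, the lighter original points have become bundles of weight less than $2\eta$, possibly including a singleton. Order these bundles arbitrarily. Let $T_j$ be the light weight of this type that $a^*$ sends to $\{0,\dots,j/m\}$. For $j=0,\dots,m$, take the longest prefix of bundles with weight at most $T_j$, and send its unassigned bundles to $j/m$.

That prefix has weight in $(T_j-2\eta,T_j]$, and for $j=m$ it contains every bundle. Hence each table entry changes by at most $2\eta$, and

$$J_1(a')\le J_1(a^*)+4\eta(m+1)^3=J_1(a^*)+1/m .$$

*Rounding.* Without the rounding in Step 3, the objective of Step 4 would equal $J_1$. Rounding changes it by at most $2N'\rho=1/m$. Hence $J_1(\hat a)\le J_1(a')+2/m$.

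Combining these bounds with Lemma 2,

$$\mathrm{cost}(\hat g)\le J(\hat a)\le J_1(a')+\frac3m\le J(a^*)+\frac5m\le\mathrm{CalDist}+\frac6m\le\mathrm{CalDist}+\varepsilon .$$

The predictor $\hat g$ is calibrated because it is induced by a partition of the original instance.

*Running time.* After Step 2, each type has at most one point of weight less than $\eta$. So $N'\le1/\eta+(m+1)^2=O(m^4)$. Each partial sum in Step 4 has $m+2$ coordinates, all multiples of $\rho$ in $[-1,1]$. There are at most $(4mN'+1)^{m+2}=2^{O(m\log m)}$ such sums, and Step 4 takes time polynomial in this number. The other steps take time $\mathrm{poly}(L,m)\le\mathrm{poly}(L)+\mathrm{poly}(m)$. ∎

### A.6 Proof of Corollary 1: accuracy in polynomial time

The first claim is Theorem 4 with $\varepsilon=\Theta(\log\log N/\log N)$.

For the second, suppose an algorithm has error $o(1/\log N)$ and running time $O(L^C)$. Take the instance of Theorem 2 with the constant $\gamma$ used for Theorem 1(b), and let $\varepsilon=\gamma^2/(10^6n)$. Fix $\alpha>0$.

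Rescale the weights to total $1-\varepsilon/8$. Then add points with $f_x=p_x=0$, with equal weights summing to $\varepsilon/8$, until $N=\lceil2^{\alpha n}\rceil$. The normalized weight vector has changed by $\varepsilon/4$ in $\ell_1$ norm. The objective (2) is $2$-Lipschitz in this norm, so by Lemma 2 the calibration distance has changed by at most $\varepsilon/2$.

For large $n$, the algorithm's error on the padded instance is $o(1/n)\le\varepsilon/2$. We thus estimate $\mathrm{vc}(G)$ within $\gamma n$ in time $2^{O(C\alpha n)}\mathrm{poly}(n)$. For small enough $\alpha$, this contradicts Gap-ETH as in Appendix A.3. ∎

### A.7 Proof of Theorem 5: relative error and two groups

We reduce from Subset Sum [GJ79]. The input consists of positive integers $s_1,\dots,s_n$ with sum $S$ and a target $T\in[S]$. We write $s(U)=\sum_{i\in U}s_i$.

**Parts (a) and (b).** As in the quadratic-gap example of [BGHN23], we use two nearly equal scores. Let $0<\delta\le1/(4S)$ and $h=\frac12+\delta$. The instance has the following points.

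- Point $x_0$ has weight $1$, score $\frac12$, and label probability $\frac12-\delta(S-T)/2$.
- Point $x_1$ has weight $1$, score $h$, and label probability $h-\delta T(1-h)$.
- Item $i\in[n]$ has weight $\delta s_i$, score $\frac12$, and label probability $1$.

Then $2\le W\le3$. For $U\subseteq[n]$, the part $\{x_1\}\cup U$ has value

$$h+\frac{\delta(1-h)\,(s(U)-T)}{1+\delta s(U)} .\tag{9}$$

If $s(U)=T$, this value is $h$, and the complementary part has value $\frac12$. This partition costs $T\delta^2$, so $\mathrm{CalDist}\le S\delta^2$.

Suppose instead that no subset sums to $T$. A partition that joins $x_0$ and $x_1$ costs at least $\delta$. Any other partition displaces $x_1$ by at least $\delta/8$, by (9). So $\mathrm{CalDist}\ge\delta/24$.

On yes-instances, either algorithm returns $Z\le S\delta^2$. On no-instances, the algorithm in (a) returns $Z\ge\delta/(24\cdot2^N)$, which exceeds $S\delta^2$ for $\delta=1/(25\cdot2^NS)$. The algorithm in (b) returns $Z\ge(\delta/(24C))^{2/(1+2\beta)}$. This exceeds $S\delta^2$ for $\delta=(4S)^{-k}$, where $k$ is a large enough constant depending on $C$ and $\beta$. In both cases $\delta$ has polynomial bit length, so the algorithm decides Subset Sum.

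**Part (c).** We exploit the discontinuity of the distance to multicalibration, which was observed in [DDH+25]. Let $R=\lceil S/\beta\rceil>S$. All scores are $\frac12$. There is one negative point $x_0$ of weight $R$. The positive points are $x_1$ of weight $R$, $x_2$ of weight $R-T$, and items $i\in[n]$ of weight $s_i$. The groups are

$$G_1=\{x_0,x_1\},\qquad G_2=\{x_0,x_2\}\cup[n].$$

If $s(U)=T$, give value $\frac12$ to $\{x_0,x_1,x_2\}\cup U$ and value $1$ to the other items. This predictor is calibrated on both groups, and its distance from $f$ is at most $S/(2W)\le\beta$.

Suppose no subset sums to $T$, and let $g$ be calibrated on both groups. The level set of $x_0$ has negative weight $R$ in each group, so it must have the same positive weight in each. In $G_1$ that weight is $0$ or $R$. Weight $R$ in $G_2$ would require $x_2$ together with a subset of sum $T$, so the weight is $0$.

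It follows that $g_{x_0}=0$ and that every other level set contains only positive points. Hence $g=p$, and the distance is exactly $1/2$. ∎
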